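\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,linesnumbered]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\SC}{\mathrm{SC}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\E}{\mathbb{E}}

\title{Tight Social Cost Bounds for Combinatorial\\ Procurement Auctions in Social Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A requester buys goods or tasks from suppliers who hear of her demand only through invitations in a social network. Abilities are public, while costs and contacts are private. Guo, Hao and Li gave individually rational, incentive compatible and weakly budget balanced mechanisms for this market, but their social cost can exceed the optimum by an arbitrary factor. We determine how large that factor has to be. Given a bound $d$ on the depth of the network, the best deterministic ratio is exactly $d$. It is attained in polynomial time for homogeneous goods, and in time exponential only in $k$ for $k$ heterogeneous goods. If the three properties are required only in expectation, the best ratio lies between $d/2$ and $d/2+1$, and we compute it exactly. For heterogeneous goods we also give a randomized polynomial-time mechanism with ratio $(1+o(1))\max\{d,\ln k\}$. It is incentive compatible in expectation, and individually rational and weakly budget balanced in every outcome. This order of growth is optimal unless $\mathrm{NP}\subseteq\mathrm{BPP}$.
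\end{abstract}

\section{Introduction}

An auction can only choose among the agents who know about it. When the news travels through a social network, the organizer depends on the participants to recruit their own competitors. Diffusion auctions \cite{li2017} are designed so that doing so, and bidding truthfully, is a dominant strategy. The VCG mechanism achieves this with an optimal allocation, but it may pay so much to intermediaries that the organizer runs a deficit. It is therefore natural to ask how much efficiency must be given up to avoid the deficit.

Most of the literature concerns selling. Li \emph{et al.}\ \cite{li2017} introduced IDM, which sells one item without a deficit, and Li, Hao and Zhao \cite{li2020} characterized the truthful single-item mechanisms. Takanashi \emph{et al.}\ \cite{takanashi} proved that a truthful, individually rational mechanism cannot be both efficient and budget balanced. Their $\alpha$-APG mechanisms favour nearby buyers by a fixed factor, which reduces the deficit without removing it. Zhang \emph{et al.}\ \cite{pdm} use randomization to obtain, without a deficit, a welfare guarantee with an additive error for bounded values. Frameworks for combinatorial sales appear in \cite{fang,dcaf,guo2025}.

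For buying, Liu \emph{et al.}\ \cite{liu} maximize the procured value under a fixed budget. The work closest to ours is that of Guo, Hao and Li \cite{ghl}, whose model we adopt. There the requester can perform each task herself at a reserve cost, and efficiency is measured by social cost. Their main theorems state that two mechanisms, RAN-HM for homogeneous goods and RAN-HT for heterogeneous goods, are individually rational (IR), incentive compatible (IC) and weakly budget balanced (WBB). Both serve the network from near to far, and neither has a bounded approximation ratio. We know of no earlier mechanism for this model that combines the three properties with a ratio independent of the costs.

In this paper we keep the three properties and add social cost guarantees with matching lower bounds. Let $d$ be a known bound on the distance from the requester to any supplier.
\begin{enumerate}
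\item The best deterministic ratio is exactly $d$. More precisely, fix nondecreasing factors $w_1,w_2,\dots$, and multiply the cost of each supplier at distance $\ell$ by $w_\ell$. A deterministic mechanism can always do as well as the optimum for these inflated costs if and only if $\sum_\ell 1/w_\ell\le1$ (Theorem~\ref{thm:det}). Our mechanism takes polynomial time for homogeneous goods, and $2^k$ times a polynomial for $k$ heterogeneous goods.
\item If the three properties are required in expectation, the best ratio is an explicit number in $[d/2,d/2+1]$ (Theorem~\ref{thm:rand}).
\item For heterogeneous goods, a randomized polynomial-time mechanism has ratio $M+O(\sqrt M)$, where $M=\max\{d,\ln k\}$ (Corollary~\ref{cor:main}). It is IC in expectation, and IR and WBB in every outcome. Thus the loss from diffusion and the loss from set cover do not multiply.
\end{enumerate}

Our tools have classical sources. The deterministic mechanism is a weighted VCG mechanism \cite{roberts}, with weights attached to the distance layers used in \cite{ghl}. Deng \emph{et al.}\ \cite{deng} showed that, without a network, VCG never pays more than a submodular buyer's value, and Lemma~\ref{lem:budget} is a layer-by-layer counterpart. Rounding a fractional VCG outcome is due to Lavi and Swamy \cite{ls}, and was applied to covering problems by Minooei and Swamy \cite{ms}. The use of the concave function $1-e^{-s}$ follows Dughmi, Roughgarden and Yan \cite{dry}.

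Section~2 sets up the model and Section~3 proves the lower bounds that come from incentives. Sections~4 and~5 give the mechanisms for homogeneous and heterogeneous goods.

\section{Networked Reverse Auction Model}

The market is a directed graph on a requester $p$ and a set $N$ of $n$ suppliers, all reachable from $p$. Supplier $i$ has a public ability $a_i$, a private cost $c_i\ge0$ and a private set $r_i$ of out-neighbours. An allocation $\pi$ gives her an integer $\pi_i\in[0,\bar\pi_i]$, which costs her $c_i\pi_i$. Let $v(\pi)$ be the reserve cost of the work done by the suppliers, and let $V>0$ be the reserve cost of all the work. There are two settings.
\begin{itemize}
\item \emph{Homogeneous goods.} There are $\tau$ units, each with reserve cost $\bar v$. Here $\bar\pi_i=a_i$ is a capacity, $v(\pi)=\bar v\min\{\tau,\sum_i\pi_i\}$ and $V=\tau\bar v$.
\item \emph{Heterogeneous goods.} There are $k$ tasks, and task $t$ has reserve cost $v_t\ge 0$. Here $a_i$ is a nonempty set of tasks, $\bar\pi_i=1$, $v(\pi)$ is the sum of $v_t$ over $t\in\bigcup_{i:\pi_i=1}a_i$, and $V=\sum_tv_t$.
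\end{itemize}
The requester does the remaining work, so the social cost is
\[
\SC(\pi)=\sum_ic_i\pi_i+V-v(\pi).
\]
Its minimum is denoted by $\OPT$.

Supplier $i$ reports a bid $b_i\ge0$ and invites a set $r_i'\subseteq r_i$. Let $d_i$ be her distance from $p$ along invitations, with $d_i=\infty$ if she is not reached. A mechanism sees only the reached suppliers. It chooses $\pi$ and payments $x_i$, and unreached suppliers get nothing. The utility of $i$ is $x_i-c_i\pi_i$. The \emph{depth} of the network is $\max_id_i$ under truthful reports.

\begin{definition}
A mechanism is IR if a truthful supplier has nonnegative utility, whatever the others report. It is IC if reporting $(c_i,r_i)$ maximizes the utility of $i$, whatever the others report.
\end{definition}

\begin{definition}
A mechanism is WBB if $\sum_ix_i\le V$ for all reports. It is \emph{loss-free} if $\sum_ix_i\le v(\pi)$ for all reports.
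\end{definition}

WBB is defined as in \cite{ghl}. Being loss-free is stronger, since it also accounts for the work left to the requester. For randomized mechanisms, IC always refers to expected utility. For the other properties we say whether they hold in expectation or in every outcome.

\begin{definition}
A mechanism has \emph{ratio $\alpha$ at depth $d$} if, under truthful reports, $\E[\SC]\le\alpha\cdot\OPT$ on every network of depth at most $d$.
\end{definition}

We also use a finer benchmark, which needs no bound on the depth.

\begin{definition}
A \emph{weight sequence} is a nondecreasing sequence $w=(w_1,w_2,\dots)$ in $[1,\infty]$. It is \emph{admissible} if $\sum_\ell1/w_\ell\le1$. The weight of supplier $i$ is $\omega_i=w_{d_i}$, where $w_\infty=\infty$, and she is \emph{active} if $\omega_i<\infty$. Put
\[
\OPT_w=\min_\pi\Big\{\sum_i\omega_ic_i\pi_i+V-v(\pi)\Big\},
\]
where only active suppliers may be used.
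\end{definition}

Sums involving $\omega_i$ run over active suppliers. At depth $d$ we have $\OPT_w\le w_d\cdot\OPT$ whenever $w_d$ is finite. If $d$ is known, one admissible choice is $w_\ell=d$ for $\ell\le d$ and $w_\ell=\infty$ afterwards. If it is not, there are admissible integer sequences with $w_\ell=O(\ell\log^2(\ell+1))$. In statements about running time, all numbers are rational and $w_1,\dots,w_n$ are part of the input.

\section{VCG and the Limits of Diffusion Mechanisms}

We first show how the existing mechanisms fail, and then prove that every mechanism loses a factor proportional to the depth. Throughout this section there is one task, it has reserve cost $1$, and every supplier can perform it. Such instances belong to both settings.

\subsection{Counterexamples for Existing Mechanisms}

\begin{example}
On the path $p\to1\to\dots\to d$ with costs $(1,\dots,1,0)$, VCG pays $1$ to every supplier, so it spends $d$ times the reserve cost. On the path $p\to1\to2$ with costs $(1/2,\delta)$, RAN-HM and RAN-HT both hire supplier $1$. Their ratio is at least $1/(2\delta)$ for every small $\delta>0$.
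\end{example}

\subsection{Why Depth Is Costly}

A cheap supplier who invites nobody must be hired, so she earns a rent. If she invites a much cheaper supplier, she must lose the task but keep the rent. An expensive supplier can then collect the same rent by pretending to be cheap. This happens once at each distance, and all these rents come out of one budget. To make this precise, define for $\alpha\ge1$
\[
g(\alpha)=\int_0^{1/\alpha}\frac{1-\alpha c}{1-c}\,dc .
\]
The function $g$ is continuous and strictly decreasing, and $g(1)=1$. Bounding the denominator gives
\begin{equation}\label{eq:g}
\frac1{2\alpha}\le g(\alpha)\le\frac1{2(\alpha-1)}\qquad(\alpha>1).
\end{equation}

\begin{theorem}\label{thm:lower}
Let $\alpha_1,\dots,\alpha_d\in[1,\infty)$. Suppose that, on paths with at most $d$ suppliers, a mechanism is IC, is IR and WBB in expectation, and satisfies $\E[\SC]\le\alpha_{d_i}c_i$ for every supplier $i$. Then $\sum_{\ell=1}^dg(\alpha_\ell)\le1$. If the mechanism is deterministic, then $\sum_{\ell=1}^d1/\alpha_\ell\le1$.
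\end{theorem}

\begin{proof}
Let $I_\ell(c)$ be the path $p\to1\to\dots\to\ell$ in which supplier $\ell$ has cost $c$ and the others have cost $1$. Let $P_\ell(c)$ be the probability that $\ell$ is hired in $I_\ell(c)$, and let $U_\ell(c)$ be her expected utility. When she is not hired, the social cost is at least $1$. Hence $cP_\ell(c)+1-P_\ell(c)\le\alpha_\ell c$, and
\[
P_\ell(c)\ge\frac{1-\alpha_\ell c}{1-c}>0\qquad(0<c<1/\alpha_\ell).
\]
In the deterministic case this forces $P_\ell(c)=1$ on that interval.

By IC, $U_\ell(c)\ge U_\ell(c')+(c'-c)P_\ell(c')$ for all $c,c'$. As in \cite{myerson}, it follows that $P_\ell$ is nonincreasing. Summing over fine partitions of $[z,1/\alpha_\ell]$ and using IR gives $U_\ell(z)\ge\int_z^{1/\alpha_\ell}P_\ell(c)\,dc$. So $\liminf_{z\downarrow0}U_\ell(z)$ is at least $g(\alpha_\ell)$, and at least $1/\alpha_\ell$ in the deterministic case.

Now take a small $z>0$ and consider $I_d(z^2)$. Fix $\ell<d$, and suppose first that the cost of $\ell$ is changed to $z$. By inviting nobody she would produce $I_\ell(z)$, so her truthful utility is at least $U_\ell(z)$. When she is truthful, the expected social cost is at most $\alpha_dz^2$, so she is hired with probability at most $\alpha_dz$. In $I_d(z^2)$ itself, where her cost is $1$, bidding $z$ therefore earns her at least $U_\ell(z)-\alpha_dz$. By IC, so does the truth.

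The utilities in $I_d(z^2)$ sum to at most the expected total payment. By WBB,
\[
U_d(z^2)+\sum_{\ell<d}\big(U_\ell(z)-\alpha_dz\big)\le1 .
\]
Letting $z\downarrow0$ proves both claims.
\end{proof}

In particular, the ratio at depth $d$ is at least $d$ for deterministic mechanisms, and at least $d/2$ in general.

\section{Networked Procurement of Homogeneous Goods}

We now match these bounds. Apart from the running times, everything in this section holds for both kinds of goods.

\subsection{Weighted Market Division}

As in \cite{ghl}, \emph{layer} $\ell$ is the set of suppliers with $d_i=\ell$. For a reached supplier $i$, let $B_i$ be the set of reached suppliers all of whose shortest paths from $p$ contain $i$. In particular $i\in B_i$.

\begin{lemma}\label{lem:layers}
The report of $i$ does not affect $\omega_i$. Removing $i$, or some of her invitations, lowers no weight. Removing $i$ changes no weight outside $B_i$. For suppliers $i$ in one layer, the sets $B_i$ are pairwise disjoint.
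\end{lemma}

\begin{proof}
A shortest path to $i$ uses no edge leaving $i$. Deletions cannot shorten distances, and $w$ is nondecreasing. A reached supplier outside $B_i$ has a shortest path that avoids $i$. Finally, a shortest path meets each layer at most once.
\end{proof}

All our mechanisms solve a \emph{gain program}
\begin{equation}\label{eq:gain}
\Gamma=\max\Big\{f(y)-\sum_i\omega_ib_iy_i\ :\ y_i\in Y_i,\ \ y_i=0\text{ for inactive }i\Big\}.
\end{equation}
The sets $Y_i\subseteq[0,\infty)$ contain $0$. These sets and the function $f$ depend only on abilities and reserve costs, and $f(0)=0$. Let $y^*$ be an optimal solution chosen by a fixed rule, and put $\hat y_i=\min\{y_i^*,\bar\pi_i\}$.

For an active supplier $i$ we use two further values. Let $\Gamma^i$ be the value of \eqref{eq:gain} under the extra constraint $y_i\le\bar\pi_i$, imposed on $i$ alone. Let $\Gamma_{-i}$ be the value of \eqref{eq:gain} after $i$ is removed from the network and all weights are recomputed. The \emph{rent} of $i$ is
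\[
\rho_i=\frac{\Gamma^i-\Gamma_{-i}}{\omega_i}.
\]
Inactive suppliers have rent $0$. Write $y^{-B}$ for $y$ with the coordinates in $B$ set to zero. We need two conditions on the program.
\begin{itemize}
\item[(A)] For every $y$ and every partition $\mathcal B$ of $N$, $\ \sum_{B\in\mathcal B}\big(f(y)-f(y^{-B})\big)\le f(y)$.
\item[(B)] For all reports and every active $i$, the program defining $\Gamma^i$ has an optimal solution with $y_i=\hat y_i$.
\end{itemize}

\begin{lemma}\label{lem:ic}
All rents are nonnegative. If \textup{(B)} holds, then a mechanism with $\E[\pi_i]=\hat y_i$ and $\E[x_i]=b_i\hat y_i+\rho_i$ for all $i$ is IC.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:layers}, an optimal solution for $\Gamma_{-i}$ is feasible for $\Gamma^i$, with at least the same value. So $\rho_i\ge0$.

Fix the other reports. The report of $i$ affects neither $\omega_i$ nor $\Gamma_{-i}$. If she is inactive, her expected utility is always zero. If she is active and truthful, it is her rent. Suppose instead that she reports $(b_i,r_i')$, which gives the others weights $\omega_j'\ge\omega_j$. Let $y$ be the solution provided by (B) for this report. Her expected utility is
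\[
\frac1{\omega_i}\Big(f(y)-\omega_ic_iy_i-\sum_{j\ne i}\omega_j'b_jy_j-\Gamma_{-i}\Big).
\]
The vector $y$ is feasible for her truthful program $\Gamma^i$, and replacing each $\omega_j'$ by $\omega_j$ does not decrease the expression. So it is at most her truthful rent.
\end{proof}

\begin{lemma}\label{lem:budget}
If \textup{(A)} holds, then $\sum_i\rho_i\le\Gamma\sum_\ell1/w_\ell$. If moreover $w$ is admissible, then
\[
\sum_i(b_i\hat y_i+\rho_i)\le f(y^*).
\]
\end{lemma}

\begin{proof}
Let $D(B)$ be the decrease in the objective of \eqref{eq:gain} when $y^*$ is replaced by $(y^*)^{-B}$. By optimality, $D(B)\ge0$. By (A), the values $D(B)$ over any partition of $N$ sum to at most $\Gamma$.

Fix a layer $\ell$ with $w_\ell<\infty$. For $i$ in this layer, $(y^*)^{-B_i}$ is feasible for $\Gamma_{-i}$, and the suppliers it uses keep their weights. Thus
\[
\Gamma^i-\Gamma_{-i}\le\Gamma-\Gamma_{-i}\le D(B_i).
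\]
These sets $B_i$ and the complement of their union partition $N$. Hence the rents in layer $\ell$ sum to at most $\Gamma/w_\ell$, which proves the first claim. For the second, note that $\Gamma\ge0$, $\hat y_i\le y_i^*$ and $\omega_i\ge1$. So the sum is at most $\sum_i\omega_ib_iy_i^*+\Gamma=f(y^*)$.
\end{proof}

\subsection{Mechanism Characterization}

The mechanism RAN-W (Algorithm~\ref{alg:w}) takes $f=v$ and $Y_i=\{0,1,\dots,\bar\pi_i\}$. Condition (B) is trivial, since $\hat y=y^*$ and $\Gamma^i=\Gamma$. For (A), attribute each completed unit or task to one supplier who performs it. Removing $B$ loses at most the reserve cost attributed to $B$, and these amounts sum to $v(y)$.

\begin{algorithm}[ht]
\KwIn{the reports and a weight sequence $w$}
\KwOut{$\pi,x$}
Compute the distances $d_i$ and the weights $\omega_i$\;
Choose $\pi$ to maximize $v(\pi)-\sum_i\omega_ib_i\pi_i$, using only active suppliers\;
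Pay each active $i$ the amount $x_i=b_i\pi_i+(\Gamma-\Gamma_{-i})/\omega_i$\;
\caption{Weighted Networked Reverse Auction (RAN-W)}\label{alg:w}
\end{algorithm}

For homogeneous goods, each of the at most $n+1$ programs is solved by buying up to $\tau$ units in increasing order of $\omega_ib_i$, as long as $\omega_ib_i\le\bar v$. For heterogeneous goods, dynamic programming over sets of covered tasks takes $2^k$ times a polynomial.

\begin{example}
Let $\tau=2$, $\bar v=10$ and $w=(2,2,\infty,\dots)$. The edges are $p\to1$, $p\to2$ and $1\to3$. All capacities are $1$ and the costs are $(8,3,1)$. RAN-W hires $2$ and $3$. Here $\Gamma=12$ and $(\Gamma_{-1},\Gamma_{-2},\Gamma_{-3})=(4,8,4)$, so the payments are $(4,5,5)$ and the social cost is $4$. RAN-HM hires $1$ and $2$, pays $20$, and has social cost $11$.
\end{example}

\begin{theorem}\label{thm:props}
RAN-W is IR and IC. If $w$ is admissible, it is loss-free and hence WBB.
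\end{theorem}

\begin{proof}
A truthful supplier has utility $\rho_i$. Apply Lemmas~\ref{lem:ic} and~\ref{lem:budget}.
\end{proof}

Under truthful bids $\Gamma=V-\OPT_w$. So if withholding invitations raises $\OPT_w$ by $\delta$, the withholding supplier loses exactly $\delta/\omega_i$. In RAN-HM and RAN-HT her utility does not depend on her invitations, and stronger incentives to invite were left as future work in \cite{ghl}.

\begin{theorem}\label{thm:det}
Let $w$ be a weight sequence. In either setting, a deterministic IR, IC and WBB mechanism with $\SC\le\OPT_w$ on all instances exists if and only if $w$ is admissible, and in that case RAN-W is one. The best ratio of a deterministic IR, IC and WBB mechanism at depth $d$ is exactly $d$.
\end{theorem}

\begin{proof}
Since $\omega_i\ge1$, RAN-W has $\SC\le V-\Gamma=\OPT_w$. With Theorem~\ref{thm:props} this proves sufficiency. On the instances of Section~3, $\OPT_w\le\omega_ic_i$ for each active $i$. Applying Theorem~\ref{thm:lower} to every prefix of $w$ with finite entries proves necessity.

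The sequence with $w_\ell=d$ for $\ell\le d$ and $w_\ell=\infty$ afterwards gives ratio $d$. Theorem~\ref{thm:lower} excludes any smaller ratio.
\end{proof}

\subsection{Random Weights}

Drawing the weight at random roughly halves the ratio.

\begin{theorem}\label{thm:rand}
Let $\alpha$ be the solution of $g(\alpha)=1/d$. Then $d/2\le\alpha\le d/2+1$. In either setting, $\alpha$ is the best ratio at depth $d$ among mechanisms that are IC, IR and WBB in expectation. It is attained by a lottery over deterministic IR and IC mechanisms that is loss-free in expectation.
\end{theorem}

\begin{proof}
For $d=1$ we have $\alpha=1$, and RAN-W suffices. Let $d\ge2$, so that $\alpha>1$. The estimate for $\alpha$ follows from \eqref{eq:g}, and the lower bound from Theorem~\ref{thm:lower}.

Draw $\gamma\in(0,1/\alpha]$ with density $(\alpha-1)/(1-\gamma)^2$. Then $\Pr[\gamma>c]=(1-\alpha c)/(1-c)$ on this interval, so $\E[\gamma]=g(\alpha)=1/d$. Run RAN-W with $w_\ell=1/\gamma$ for $\ell\le d$ and $w_\ell=\infty$ afterwards. Each draw gives an IR and IC mechanism.

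In the rest of the proof, measure social cost by the bids. Put
\[
F(\gamma)=\min_\pi\{b\cdot\pi+\gamma(V-v(\pi))\},
\]
where $\pi$ uses only suppliers with $d_i\le d$. The function $F$ is concave and piecewise linear, and $F(0)=0$. The chosen $\pi$ attains this minimum. So for all but finitely many $\gamma$ we have $V-v(\pi)=F'(\gamma)$ and $\SC=F(\gamma)+(1-\gamma)F'(\gamma)$. Therefore
\[
\E[\SC]=(\alpha-1)\int_0^{1/\alpha}\Big(\frac{F(\gamma)}{1-\gamma}\Big)'\,d\gamma=\alpha F(1/\alpha).
\]
At depth $d$, under truthful reports, this is at most $\alpha\cdot\OPT$.

Lemma~\ref{lem:budget} gives $\sum_i\rho_i\le d\gamma\Gamma=d(\gamma V-F(\gamma))$. By concavity, $F(\gamma)\ge\gamma\alpha F(1/\alpha)$. Since $d\,\E[\gamma]=1$,
\[
\E\Big[\sum_i\rho_i\Big]\le V-\alpha F(1/\alpha)=V-\E[\SC]=\E[v(\pi)-b\cdot\pi].
\]
Thus the mechanism is loss-free in expectation.
\end{proof}

\section{Networked Procurement of Heterogeneous Goods}

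With heterogeneous goods, the program solved by RAN-W contains set cover. The reduction used in \cite{ghl} for NP-hardness also limits approximation.

\begin{theorem}\label{thm:hard}
Let $0<\delta<1$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time mechanism has ratio $(1-\delta)\ln k$ at depth $1$ for all large $k$.
\end{theorem}

\begin{proof}
For every fixed $\delta'>0$, it is NP-hard to approximate set cover on $k$ elements within $(1-\delta')\ln k$ \cite{ds}. Make each element a task with reserve cost $1$, and each set a neighbour of $p$ with cost $1$. An allocation of social cost $z$ yields a cover of size at most $z$, and $\OPT$ is the size of a smallest cover. By Markov's inequality, a constant number of runs of the mechanism would give a $(1-\delta/2)\ln k$ approximation with probability at least $2/3$.
\end{proof}

\subsection{A Deterministic Mechanism for Small Bundles}

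We first show that a bounded ratio is possible while staying, like RAN-HT, deterministic and polynomial. Let $\Delta=\max_i|a_i|$.

\begin{theorem}\label{thm:small}
For admissible $w$, there is a deterministic polynomial-time mechanism that is IR, IC and loss-free, and has $\SC\le\Delta\cdot\OPT_w$.
\end{theorem}

\begin{proof}
Take $Y_i=\{0,\dots,|a_i|\}$. Let $f(y)$ be the largest total reserve cost of tasks that can be assigned to able suppliers, with at most $y_i$ tasks going to $i$. Attributing tasks according to an optimal assignment proves (A).

Program \eqref{eq:gain} separates over tasks. Give task $t$ to an able active supplier with the least $\omega_ib_i$, provided this is at most $v_t$, and let $y_i^*$ count the tasks given to $i$. Set $\pi=\hat y$ and $x_i=b_i\pi_i+\rho_i$.

For $t\in a_i$, let $\theta_{it}$ be the minimum of $v_t$ and of the numbers $\omega_jb_j$ over the other able active suppliers. The best objective value with exactly the set $A$ assigned to $i$ is a constant plus $\sum_{t\in A}(\theta_{it}-\omega_ib_i)$. Maximizing over $|A|\le1$ computes $\Gamma^i$. If $y_i^*\ge1$, some term is nonnegative, and if $y_i^*=0$, no term is positive. This proves (B).

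Since $f(y^*)\le v(\pi)$, Lemmas~\ref{lem:ic} and~\ref{lem:budget} give the three properties, and $\SC\le V-\Gamma$. If $\pi^\circ$ attains $\OPT_w$, the solution $y_i=|a_i|\pi_i^\circ$ shows that $V-\Gamma\le\Delta\cdot\OPT_w$.
\end{proof}

\subsection{A Mechanism of Optimal Order}

Fix an integer $m\ge8$ with $m^2-2m\ge\ln k$. Put
\[
\varepsilon=1/m,\qquad L=m^2,\qquad\beta=1-2\varepsilon .
\]
Throughout this subsection, $w$ is admissible and $w_1\ge L$.

Let $h$ be the piecewise linear function with breakpoint values
\[
h(j\varepsilon)=(1-\varepsilon)\big(1-(1+\beta\varepsilon)^{-j}\big),\qquad j=0,1,\dots,m^3,
\]
which is constant on $[L,\infty)$. Its slope on $[j\varepsilon,(j+1)\varepsilon]\subseteq[0,L]$ is $(1-\varepsilon)\beta(1+\beta\varepsilon)^{-j-1}$. So $h$ is concave, with slopes in $[0,1]$. From $1+x\le e^x$ we obtain
\begin{align}
h(s)&\le(1-\varepsilon)(1-e^{-\beta s})&&(s\ge0),\label{eq:h1}\\
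h'_+(s)&\ge(1-\varepsilon)\beta e^{-\beta(s+\varepsilon)}\ge(1-4\varepsilon)e^{-\beta s}&&(0\le s<L),\label{eq:h2}
\end{align}
where $h'_+$ is the right derivative. It suffices to check \eqref{eq:h1} at the breakpoints, because its right side is concave and increasing.

Let $N_t$ be the set of active suppliers able to perform $t$. We use the gain program with
\begin{equation}\label{eq:lp}
Y_i=[0,\infty),\qquad f(y)=\sum_tv_t\,h\Big(\sum_{i:\,t\in a_i}y_i\Big).
\end{equation}
This is a linear program whose size is polynomial in $m$ and the input size, and whose value lies in $[0,V]$. Condition (A) follows from $h(s)-h(s-s')\le(s'/s)h(s)$, which holds for $0<s'\le s$ by concavity. Condition (B) is clear if $y_i^*\le1$. Otherwise, join $y^*$ to an optimal solution for $\Gamma^i$. The segment contains a point with $y_i=1$, and by concavity this point has value at least $\Gamma^i$.

Put $s_t=\sum_{i\in N_t}y_i^*$. Extend $h$ linearly to the left of $0$. Linear programming duality gives prices $q_t$, each equal to $v_t$ times a supergradient of $h$ at $s_t$, such that for active $i$
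\begin{equation}\label{eq:dual}
\sum_{t\in a_i}q_t\le\omega_ib_i,\qquad\text{with equality if }y_i^*>0 .
\end{equation}
In particular $0\le v_th'_+(s_t)\le q_t\le v_t$, and $q_t=0$ if $s_t>L$. From $\Gamma\ge0$, $\omega_i\ge L$ and \eqref{eq:dual} we get
\begin{equation}\label{eq:small}
b\cdot y^*\le V/L,\qquad\text{and}\qquad b_i\le V/L\ \text{ whenever }y_i^*>0 .
\end{equation}

Lemma~\ref{lem:ic} requires hiring $i$ with probability exactly $\hat y_i=\min\{1,y_i^*\}$. The next lemma does this while controlling coverage and spending. Write $b(S)=\sum_{i\in S}b_i$.

\begin{lemma}\label{lem:round}
In time polynomial in $m$ and the input size, one can list a lottery over sets $S$ of suppliers with the following properties, where $\varphi_t$ is the probability that $S$ does not cover $t$.
\begin{enumerate}
\item[(i)] $\Pr[i\in S]=\hat y_i$ for every $i$, and $b(S)<V$ in every outcome.
\item[(ii)] $\varphi_t\le1-h(s_t)$ for every $t$.
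\item[(iii)] $\varphi_t\le e^{-(1-\varepsilon)s_t}/(1-\varepsilon)$ for every $t$, and $\varphi_t=0$ if $s_t\ge L$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1: a small sample space.} Put $\mu_i=1$ if $y_i^*\ge1$, and $\mu_i=(1-\varepsilon)y_i^*$ otherwise. Let $\mathcal A_0$ consist of the empty set, the singletons and the sets $N_t$. Let $\mathcal A$ consist of all unions of two members of $\mathcal A_0$. We construct a random set $R$ with at most $|\mathcal A|$ possible values and
\begin{equation}\label{eq:km}
\Pr[R\cap A=\emptyset]=\prod_{i\in A}(1-\mu_i)\qquad(A\in\mathcal A).
\end{equation}
The method is that of Koller and Megiddo \cite{km}. For $j=0,\dots,n$, maintain a nonnegative vector $\lambda$, supported on at most $|\mathcal A|$ subsets of $\{1,\dots,j\}$, with
\[
\sum_{Q:\,Q\cap A=\emptyset}\lambda_Q\prod_{i\in A,\ i>j}(1-\mu_i)=\prod_{i\in A}(1-\mu_i)\qquad(A\in\mathcal A).
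\]
The equation for $A=\emptyset$ says that $\lambda$ is a distribution. Start with $\lambda_\emptyset=1$. Splitting each $Q$ into $Q$ and $Q\cup\{j+1\}$, in proportions $1-\mu_{j+1}$ and $\mu_{j+1}$, solves the system for $j+1$. Replace this solution by a basic nonnegative solution on the same sets. It has at most $|\mathcal A|$ nonzero entries. Its bit length is polynomial, because that of the coefficients is. At $j=n$ we have \eqref{eq:km}.

By \eqref{eq:km}, any two events of the form ``$R$ meets $A$'' with $A\in\mathcal A_0$ have the same joint law as under independent sampling. Let $C_t$ be the event that $R$ covers $t$. Then $\Pr[\neg C_t]\le e^{-(1-\varepsilon)s_t}$. Indeed, the probability is zero if $y_i^*\ge1$ for some $i\in N_t$, and otherwise we use $1-\mu_i\le e^{-\mu_i}$.

\emph{Step 2: discarding bad outcomes.} Call $R$ \emph{good} if $b(R)\le V/2$ and $R$ covers every task with $s_t\ge L$. Let $C$ be the sure event, or an event $C_t$ of positive probability. We claim that
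\begin{equation}\label{eq:good}
\Pr[R\text{ is good}\mid C]\ge1-\varepsilon .
\end{equation}
By \eqref{eq:km}, $\Pr[\neg C_t\wedge\neg C_u]\ge\Pr[\neg C_t]\Pr[\neg C_u]$. Hence $\Pr[\neg C_u\mid C]\le\Pr[\neg C_u]$ for every task $u$. Next put $\sigma=\sum_{i\in N_t}\mu_i$, so that $\Pr[C_t]\ge1-e^{-\sigma}\ge\sigma/(1+\sigma)$. By \eqref{eq:small},
\[
\E[b(R)\mid C_t]=\sum_{i\notin N_t}b_i\mu_i+\sum_{i\in N_t}\frac{b_i\mu_i}{\Pr[C_t]}
\le b\cdot\mu+\frac1\sigma\sum_{i\in N_t}b_i\mu_i\le\frac{2V}L .
\]
The same bound holds without conditioning. A union bound and Markov's inequality show that, given $C$, the set $R$ fails to be good with probability at most
\[
ke^{-(1-\varepsilon)L}+4/L\le e^{-m}+4/m^2\le\varepsilon .
\]
This proves \eqref{eq:good}.

Let $R'$ be $R$ conditioned on being good. Conditioning multiplies the probability of any event by at most $1/(1-\varepsilon)$. So $R'$ satisfies (iii), and $\mu_i':=\Pr[i\in R']\le\hat y_i$. It also satisfies (ii), since \eqref{eq:good} and \eqref{eq:h1} give
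\[
\Pr[R'\text{ covers }t]\ge(1-\varepsilon)\Pr[C_t]\ge(1-\varepsilon)\big(1-e^{-(1-\varepsilon)s_t}\big)\ge h(s_t).
\]

\emph{Step 3: restoring the marginals.} The numbers $\mu_i'$ can be computed exactly, because the law of $R'$ is listed. Put $\mu_i''=(\hat y_i-\mu_i')/(1-\mu_i')$, or $\mu_i''=0$ if $\mu_i'=1$. Then $0\le\mu_i''\le\hat y_i$.

We use systematic sampling \cite{madow}. Starting from $0$, lay out consecutive half-open intervals of the positive lengths $\mu_i''$, in order of nonincreasing bid. Draw $\xi$ uniformly from $[0,1)$, independently of $R'$. Let $R''$ contain the suppliers whose intervals meet $\xi+\mathbb Z$. Then $\Pr[i\in R'']=\mu_i''$, and $R''$ takes at most $n+1$ values. Let $\psi(z)$ be the bid of the supplier whose interval contains $z$, or $0$ if there is none. Since $\psi$ is nonincreasing on $[0,\infty)$, \eqref{eq:small} gives
\[
b(R'')=\sum_{j\ge0}\psi(\xi+j)\le\psi(0)+\int_0^\infty\psi(z)\,dz\le 2V/L .
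\]
Take $S=R'\cup R''$. Then $\Pr[i\in S]=1-(1-\mu_i')(1-\mu_i'')=\hat y_i$ and $b(S)\le V/2+2V/L<V$. Adding suppliers preserves (ii) and (iii).
\end{proof}

The mechanism RAN-LP (Algorithm~\ref{alg:lp}) reimburses the hired suppliers, and scales the rents by the part of the budget that remains. The denominator in its last line equals $\E[V-b(S)]$, which is positive. In time polynomial in $m$ and the input size, it lists all its outcomes with their rational probabilities, and it then draws one.

\begin{algorithm}[ht]
\KwIn{the reports, the integer $m$, and an admissible $w$ with $w_1\ge m^2$}
\KwOut{$\pi,x$}
Compute the distances $d_i$ and the weights $\omega_i$\;
Solve \eqref{eq:gain} with the choice \eqref{eq:lp}, and put $\hat y_i=\min\{1,y_i^*\}$\;
For each active $i$, compute $\Gamma^i$, $\Gamma_{-i}$ and $\rho_i$\;
Draw $S$ from the lottery of Lemma~\ref{lem:round}, and let $\pi$ be its indicator vector\;
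Pay each $i$ the amount $x_i=b_i\pi_i+\rho_i\,\dfrac{V-b(S)}{V-b\cdot\hat y}$\;
\caption{Rounded Networked Reverse Auction (RAN-LP)}\label{alg:lp}
\end{algorithm}

\begin{theorem}
RAN-LP is IR in every outcome, and it is IC.
\end{theorem}

\begin{proof}
Since $\rho_i\ge0$ and $b(S)<V$, we always have $x_i\ge b_i\pi_i$. By Lemma~\ref{lem:round}(i), $\E[\pi_i]=\hat y_i$ and $\E[x_i]=b_i\hat y_i+\rho_i$. So Lemma~\ref{lem:ic} applies.
\end{proof}

\begin{theorem}
RAN-LP is WBB in every outcome, and it is loss-free in expectation.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:budget} and Lemma~\ref{lem:round}(ii),
\[
\E\Big[\sum_ix_i\Big]=b\cdot\hat y+\sum_i\rho_i\le\sum_tv_th(s_t)\le\E[v(\pi)]\le V .
\]
In particular $\sum_i\rho_i\le V-b\cdot\hat y$. So in every outcome $\sum_ix_i\le b(S)+(V-b(S))=V$.
\end{proof}

\begin{theorem}\label{thm:main}
Under truthful reports, RAN-LP satisfies
\[
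\E[\SC]\le\frac{m+1}{m-5}\,\OPT_w .
\]
\end{theorem}

\begin{proof}
By \eqref{eq:dual} and $\omega_i\ge L$, the expected cost of the hired suppliers is at most $c\cdot y^*\le\sum_tq_ts_t/L$. Thus
\[
\E[\SC]\le\sum_t\big(q_ts_t/L+v_t\varphi_t\big).
\]
We compare the term of task $t$ with $q_t$. If $s_t>L$, the term is $0$. If $s_t=L$, it is $q_t$. If $s_t<L$, then $q_t\ge(1-4\varepsilon)v_te^{-\beta s_t}$ by \eqref{eq:h2}. With Lemma~\ref{lem:round}(iii) this gives
\[
\frac{q_ts_t}L+v_t\varphi_t\le\frac{q_t}{1-5\varepsilon}\Big(\frac{s_t}L+e^{-\varepsilon s_t}\Big).
\]
The function $s/L+e^{-\varepsilon s}$ is convex. It equals $1$ at $s=0$, and $1+e^{-m}\le1+\varepsilon$ at $s=L$. So in all three cases the term is at most $\frac{1+\varepsilon}{1-5\varepsilon}q_t=\frac{m+1}{m-5}q_t$.

Finally, let $S^\circ$ be a set of suppliers attaining $\OPT_w$, and let $T^\circ$ be the set of tasks it leaves uncovered. By \eqref{eq:dual} and $0\le q_t\le v_t$,
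\[
\sum_tq_t\le\sum_{i\in S^\circ}\sum_{t\in a_i}q_t+\sum_{t\in T^\circ}q_t
\le\sum_{i\in S^\circ}\omega_ic_i+\sum_{t\in T^\circ}v_t=\OPT_w .\qedhere
\]
\end{proof}

\begin{corollary}\label{cor:main}
Given $d$, put $M=\max\{d,\ln k\}$. With suitable parameters, RAN-LP has ratio $M+O(\sqrt M)$ at depth $d$, and runs in time polynomial in $d$ and the input size. With parameters that do not depend on $d$, it runs in polynomial time and has ratio $O(d\log^2(d+1)+\log k)$ at every depth $d$.
\end{corollary}

\begin{proof}
Take $m=\max\{8,\lceil\sqrt M\rceil+2\}$, so that $m^2-2m\ge M$. Let $w_\ell=m^2$ for $\ell\le d$ and $w_\ell=\infty$ afterwards. This sequence is admissible, and the ratio is at most $m^2(m+1)/(m-5)=M+O(\sqrt M)$.

For the second claim take $m=\max\{8,\lceil\sqrt{\ln k}\rceil+2\}$ and $w_\ell=\max\{m^2,w_\ell^0\}$, where $w^0$ is admissible and $w_\ell^0=O(\ell\log^2(\ell+1))$. The ratio is at most $3w_d$.
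\end{proof}

In the first bound, $d$ cannot be replaced by less than $d/2$, by Theorem~\ref{thm:lower}. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, $\ln k$ cannot be replaced by $(1-\delta)\ln k$, by Theorem~\ref{thm:hard}.

\section{Conclusion and Discussion}

In networked procurement, the cost of budget balance is governed by depth. Each layer must be left a share of the budget, and weighting its bids by the inverse of that share is optimal among deterministic mechanisms. For heterogeneous goods, randomization gives polynomial running time with a ratio that is asymptotically the larger of $d$ and $\ln k$.

These are worst-case guarantees on social cost. The mechanisms may decline suppliers who are only slightly cheaper than the requester, so they need not beat RAN-HM or RAN-HT on every instance, and we claim no approximation of the savings $V-\SC$.

Two questions remain open. The first is whether a deterministic polynomial-time mechanism can reach ratio $O(d+\log k)$ for heterogeneous goods, where Theorem~\ref{thm:small} gives only $\Delta d$. The second is whether the factor $2$ between our polynomial-time upper bound and the lower bound $d/2$ can be removed.

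\end{document}
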